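\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\R{\mathbf{R}}
\def\C{\mathbf{C}}
\def\cL{\mathcal{L}}
\def\cH{\mathcal{H}}
\def\Val{\mathrm{SadVal}}
\def\Up{\mathrm{Up}}
\def\Lo{\mathrm{Lo}}
\def\esad{\varepsilon_{\mathrm{sad}}}
\def\ecert{\varepsilon_{\mathrm{cert}}}
\def\pf{\noindent{\bf Proof.}\ }
\def\epf{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Approximate and Exact Decomposition of Problems with Linking Variables and Linking Constraints without Accuracy Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear program with few linking variables and constraints, and more generally a convex-concave saddle point problem, can be reduced to a small induced saddle point problem. Cox showed that an accuracy certificate for the induced problem yields an approximate solution of the original one. We remove the need for a certificate. Take any deterministic black-box method that solves Lipschitz saddle point problems within $\epsilon$, or only estimates their values within $\epsilon$. From its run on the induced problem we recover a $2\epsilon$-solution of the original problem. The factor 2 is sharp, and the result extends to randomized methods. For linear programs with hidden real data we recover an \emph{exact} solution, which certificates cannot deliver in general, after a number of subproblem solves that is polynomial in the dimensions alone. For $K$ blocks of bounded size and boundedly many links this number is $O(K\log^2K)$, and deterministic methods need at least $K-1$.
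\end{abstract}

\section{Introduction}
We study linear programs
\begin{equation}\label{LP}
\min_{x\in X,\,u\in U}\left\{c_0^Tx+c^Tu:\ \begin{array}{l}Au+Bx\le b\\ Cu+Dx\le b_0\end{array}\right\},
\end{equation}
where $X$ and $U$ are full-dimensional boxes. The vector $x\in\R^n$ collects the linking variables, and the second group of inequalities consists of the $m$ linking constraints. Put $d=n+m\geq1$. The Lagrange function is
\begin{equation}\label{Lag}
\Psi(x,u;y,v)=c_0^Tx+c^Tu+v^T(Au+Bx-b)+y^T(Cu+Dx-b_0).
\end{equation}
As in \cite{Cox}, the multipliers range over boxes $Y=\{0\le y\le\rho_0\}$ and $V=\{0\le v\le\rho\}$ with $\rho_0,\rho>0$. Finding a saddle point of $\Psi$ is the \emph{master problem}. If the upper bounds strictly exceed a vector of optimal multipliers, the penalty is exact and the primal part of every saddle point solves (\ref{LP}).

Two features describe our situation.
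\begin{itemize}
\item[(1)] For given $(x,y)$, a subproblem solver finds and stores a saddle point in $(u,v)$. It reports the optimal value and its sensitivities in $x$ and $y$ to a coordinator. The coordinator knows the boxes and the dimensions, but none of the other data. At the end it may request weighted averages of the stored solutions.
\item[(2)] The matrix $A$ is block-diagonal with $K\ge1$ blocks, each having at most $s$ rows and columns in total. The case $K=1$ covers an arbitrary matrix.
\end{itemize}

The main theorem of Cox \cite[Theorem 1]{Cox} holds for general convex-concave $\Psi$. It assumes that the coordinator's method supplies an accuracy certificate in the sense of \cite{NOR}, and it bounds the error in the master problem by the residual of that certificate. We ask: \emph{is the certificate needed, and can more be recovered without it?} Our answer has three parts.
\begin{itemize}
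\item The residual can be replaced by a quantity $\Gamma$ that is never larger, can vanish when every residual is positive, and is the best possible bound for each sequence of solver reports (Proposition \ref{gap}).
\item Every deterministic method of guaranteed accuracy $\epsilon$ on Lipschitz problems achieves $\Gamma\le2\epsilon$, whether or not it has certificates (Theorem \ref{any}).
\item For (\ref{Lag}), one can reach $\Gamma=0$ in a polynomial number of solves that depends on no encoding length or condition number (Theorem \ref{exact}).
\end{itemize}
Throughout, we count subproblem solves and not arithmetic operations. The procedure of Theorem \ref{exact} handles exponentially many objects between solves, so it is not a polynomial time algorithm.

Section \ref{two} treats the two classical cases with one kind of link and proves an exact termination bound for them. Section \ref{general} treats both kinds of links together.

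\section{Two Classical Cases}\label{two}
\subsection{Case A: Only Linking Variables}
If $m=0$, we minimize the convex function $f(x)=\min_u\max_v\Psi$ over $X$. A dual solution of the subproblem at $x$ gives an affine minorant of $f$ that is tight at $x$. This is Benders decomposition.

\subsection{Case B: Only Linking Constraints}
If $n=0$, we minimize $f(y)=-\min_u\max_v\Psi$ over $Y$. Tight minorants now come from primal solutions of the subproblem. This is Lagrangian, or Dantzig--Wolfe, decomposition.

\subsection{Exact Termination in Both Cases}
In both cases we have a continuous convex function $f$ on a full-dimensional box $Z\subset\R^k$ and a \emph{cut oracle}. At $z\in Z$ this oracle returns some affine $\ell$ with $\ell\le f$ on $Z$ and $\ell(z)=f(z)$. We say that calls $(z_t,\ell_t)$ \emph{close} $f$ if
\[
\min_{z\in Z}\max_t\ell_t(z)\ \ge\ \min_tf(z_t).
\]
Both sides then equal $\min_Zf$.

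The classical finiteness proofs count bases and give exponential bounds. The polynomial bounds known to us for exact optimization with oracles involve an encoding length \cite{GLS,Jiang} or a condition number \cite{DVZ}. Strongly polynomial algorithms, such as those of \cite{CEHRW} for block structures and the general one announced in \cite{SP}, read the matrix. We use only the fact that the pieces of $f$ are rational functions of the hidden data.

Fix integers $p\ge1$, $G\ge2$ and a known set $\Sigma$ with $|\Sigma|\le G^p$. Let $\sigma^*\in\Sigma$ and $\theta^*\in\R^p$ be unknown. A \emph{description} of $f$ is a known family containing, for each $\sigma\in\Sigma$, at most $G$ expressions
\[
\phi_{\sigma j}(\theta;z)=\alpha_{\sigma j}(\theta;z)/\beta_{\sigma j}(\theta).
\]
Here $\alpha_{\sigma j},\beta_{\sigma j}$ are real polynomials of degree at most $G$ in $\theta$, and $\alpha_{\sigma j}$ is affine in $z$. We require that for each $z\in Z$ there is a $j$ with $\beta_{\sigma^*j}(\theta^*)\ne0$ and $f(z)=\phi_{\sigma^*j}(\theta^*;z)$.

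\begin{proposition}\label{close}
Let $J$ continuous convex functions on $Z$ be presented one after another, possibly adaptively. Suppose each has a cut oracle and a description, with the same $p,G,\Sigma,\sigma^*,\theta^*$. A deterministic procedure closes each function in turn, using in total
\[
O\big((J+p)(k+1)^2\ln(G+k)\big)
\]
calls.
\end{proposition}

The proof borrows two ideas from learning theory: majority voting among hypotheses \cite{Lit}, and cutting at a centerpoint of the vertices of an arrangement \cite{MT}. For the related learnability of algebraic sets, see \cite{CF}. We use two standard facts.
\begin{itemize}
\item \emph{Centerpoint theorem} \cite[Section 1.4]{Mat}. The convex hull of a nonempty finite set $S\subset\R^{k+1}$ contains a point such that every closed half-space containing it contains at least $|S|/(k+2)$ points of $S$.
\item \emph{B\'ezout inequality} \cite{Heintz}. Let $W\subset\C^p$ be an irreducible variety, and let a polynomial of degree at most $G$ not vanish identically on $W$. The irreducible components of its zero set in $W$ have dimension $\dim W-1$, and their degrees sum to at most $G\deg W$.
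\end{itemize}

\pf If $k=0$, one call per function suffices, so let $k\ge1$. We maintain a finite collection of \emph{hypotheses} $(\sigma,W)$, with $\sigma\in\Sigma$ and $W\subset\C^p$ an irreducible variety. At least one of them will always be \emph{true}, meaning that $\sigma=\sigma^*$ and $\theta^*\in W$. The weight of $(\sigma,W)$ is $(4G^4)^{\dim W}\deg W$, so the total weight $\Omega$ is at least 1. We start with all $(\sigma,\C^p)$, for which
\begin{equation}\label{start}
\Omega\le(4G^5)^p\le(2G^2)^{3p}.
\end{equation}
The collection is carried over from each function to the next. The work is divided into phases. A phase either closes the current function $f$ or ends with an update of the collection.

\emph{i. The list.} For a hypothesis $(\sigma,W)$ and an index $j$, consider the set of complex affine functions
\[
\{\phi_{\sigma j}(\theta;\cdot):\ \theta\in W,\ \beta_{\sigma j}(\theta)\neq0\}.
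\]
If it has exactly one element, the hypothesis \emph{predicts} that function. If it has more than one, $j$ is \emph{free} for the hypothesis. Let $\cL$ be the set of real affine functions that are predicted by hypotheses of total weight at least $\Omega/(4G^2)$. A hypothesis predicts at most $G$ functions, so $|\cL|\le4G^3$.

Call an interior point $z$ of $Z$ \emph{generic} if
\begin{itemize}
\item[(a)] distinct predicted functions, from whichever hypotheses, have distinct values at $z$;
\item[(b)] for every hypothesis $(\sigma,W)$ and free $j$, the function $\phi_{\sigma j}(\cdot\,;z)$ is nonconstant on $W\cap\{\beta_{\sigma j}\ne0\}$.
\end{itemize}
Two distinct complex affine functions agree on at most a proper affine subspace of $\R^k$. Avoiding finitely many such subspaces ensures (a) and (b), so generic points are dense in $Z$.

\emph{ii. Probes.} To \emph{probe} $z\in Z$, call the oracle at $z$ and let $\ell^0$ be the answer. Choose a generic $z'$ so close to $z$ that
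\[
\ell(z')<\ell^0(z')\quad\text{for all }\ell\in\cL\text{ with }\ell(z)<\ell^0(z).
\]
Call the oracle at $z'$ and let $\ell'$ be the answer. The probe \emph{succeeds} if $\ell'\in\cL$, and \emph{fails} otherwise. We always have $\ell'(z')=f(z')\ge\ell^0(z')$. After a success this forces $\ell'(z)\ge\ell^0(z)=f(z)$, so $\ell'$ is tight at $z$.

\emph{iii. Successful probes close $f$ quickly.} Consider the hyperplanes in $\R^{k+1}$ given by the graphs of members of $\cL$ and the $2k$ facets of $Z\times\R$. Let $S$ be the set of vertices of this arrangement, so $|S|\le(4G^3+2k)^{k+1}$. Begin the phase with any probe. After $t$ successful probes $(z_i,\ell'_i)$, put
\[
R_t=\{(z,r):\ z\in Z,\ \max_{i\le t}\ell'_i(z)\le r<\min_{i\le t}f(z_i)\}.
\]
If $R_t$ is empty, $f$ is closed. Otherwise $R_t$ contains a lowest vertex of the epigraph of $\max_i\ell_i'$ over $Z$, and so $R_t\cap S\ne\emptyset$. Take a centerpoint $(\bar z,\bar r)$ of $R_t\cap S$ and probe $\bar z$.

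Suppose the probe succeeds, with answer $\ell'$. If $f(\bar z)>\bar r$, the half-space $\{\ell'(z)-r\ge f(\bar z)-\bar r\}$ is disjoint from $R_{t+1}$. If $f(\bar z)\le\bar r$, the half-space $\{r\ge\bar r\}$ is disjoint from $R_{t+1}$. Both contain the centerpoint, whence
\[
|R_{t+1}\cap S|\le\Big(1-\frac1{k+2}\Big)|R_t\cap S|.
\]
Thus within $2+(k+2)(k+1)\ln(4G^3+2k)$ probes, either $f$ is closed or a probe fails.

\emph{iv. A failed probe reduces the weight.} Let $z'$ be the generic point of the failed probe, and let $w=f(z')$. We claim that there is a $j^*$ with $\beta_{\sigma^*j^*}(\theta^*)\ne0$ for which
\[
\ell^*:=\phi_{\sigma^*j^*}(\theta^*;\cdot)\notin\cL,\qquad \ell^*(z')=w.
\]
Suppose not. By (a), all functions $\phi_{\sigma^*j}(\theta^*;\cdot)$ with value $w$ at $z'$ are then one and the same $\ell\in\cL$. By continuity, the remaining ones differ from $f$ at all points near $z'$. Hence $f=\ell$ near $z'$. As $z'$ is an interior point, $\ell'=\ell\in\cL$, a contradiction.

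Now update the collection. Keep each hypothesis that predicts a real function outside $\cL$ with value $w$ at $z'$. By (a) there is at most one such function, so the kept weight is below $\Omega/(4G^2)$. Replace each other hypothesis $(\sigma,W)$ by all $(\sigma,W')$, where $W'$ runs over the irreducible components of the sets
\[
\{\theta\in W:\ \alpha_{\sigma j}(\theta;z')=w\,\beta_{\sigma j}(\theta)\},\qquad j\text{ free}.
\]
By (b) these are proper subsets of $W$. By the B\'ezout inequality, the replacements have total weight at most $G^2\Omega/(4G^4)$. So the new total weight is at most $\Omega/(2G^2)$.

A true hypothesis that is not kept does not predict $\ell^*$. Then $j^*$ is free for it, and one of its replacements is true. Therefore $\Omega\ge1$ persists, and (\ref{start}) allows at most $3p$ failures. There are thus at most $J+3p$ phases, and step iii bounds the length of each. \epf

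\section{The General Case}\label{general}
When both kinds of links are present, the traditional tool is cross decomposition \cite{VR}. Cox \cite{Cox} instead solves a single induced saddle point problem and transfers a certificate. Cox, Juditsky and Nemirovski \cite{CJN} prove this transfer without differentiability and on domains that need not be products. Gladin, Gasnikov and Dvurechensky \cite{GGD} allow inexact oracles in the Lagrangian case. Each of these transfer results takes a certificate as input.

\subsection{Setting and Approach}
Until Section \ref{secexact}, let $X\subset\R^n$, $Y\subset\R^m$, $U$ and $V$ be nonempty convex compact sets in Euclidean spaces. Let $\Psi$ be continuous, convex in $(x,u)$ and concave in $(y,v)$. The error of a point in the master problem is
\[
\esad(\hat x,\hat u;\hat y,\hat v)=\max_{y,v}\Psi(\hat x,\hat u;y,v)-\min_{x,u}\Psi(x,u;\hat y,\hat v).
\]
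The \emph{induced function} $\psi(x,y)=\min_u\max_v\Psi(x,u;y,v)$ is continuous and convex-concave \cite{Cox}. Errors in the induced problem are defined in the same way.

\paragraph{The oracle.} At $(x_t,y_t)$, the oracle stores a saddle point $(u_t,v_t)$ of the subproblem. It reports $\psi_t=\psi(x_t,y_t)$ and vectors $g_t,h_t$ such that the functions
\[
\ell_t(x)=\psi_t+g_t^T(x-x_t),\qquad q_t(y)=\psi_t+h_t^T(y-y_t)
\]
satisfy
\begin{equation}\label{oracle}
\Psi(x,u;y_t,v_t)\ge\ell_t(x)\quad\forall x,u,\qquad\quad
\Psi(x_t,u_t;y,v)\le q_t(y)\quad\forall y,v.
\end{equation}
The regular sub- and supergradients of \cite{Cox,CJN} have this property, so we add only the value $\psi_t$ to their oracle. For (\ref{Lag}), we take the partial gradients of $\Psi$ in $x$ and $y$ at an arbitrary saddle point of the subproblem. In general $g_t$ can be any subgradient of $\min_u\Psi(\cdot,u;y_t,v_t)$ at $x_t$, and similarly for $h_t$. From (\ref{oracle}) we get $\ell_t\le\psi(\cdot,y_t)$ and $\psi(x_t,\cdot)\le q_t$. In particular,
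\begin{equation}\label{cons}
\ell_t(x_t)=q_t(y_t),\qquad \ell_t(x_i)\le q_i(y_t)\qquad\text{for all }i,t.
\end{equation}

\paragraph{Certificates.} A \emph{protocol} is a sequence $P=\{(x_t,y_t,\ell_t,q_t)\}_{t=1}^\tau$ of reports. A certificate is a probability vector $\zeta\in\R^\tau$, and its residual is
\begin{equation}\label{res}
\ecert(\zeta|P)=\max_{x\in X,\,y\in Y}\sum_t\zeta_t\big[g_t^T(x_t-x)-h_t^T(y_t-y)\big].
\end{equation}
In \cite{Cox} the residual also includes separation steps and may be taken over a larger solid. Both can only increase it.

\paragraph{Approach.} We average the primal and the dual solutions with different weights. The resulting bound measures how uncertain the protocol leaves the \emph{value} of the induced problem. Every accurate method has to make this uncertainty small.

\subsection{The Gap of a Protocol}
Define
\[
\Up(P)=\max_{y\in Y}\min_tq_t(y),\qquad \Lo(P)=\min_{x\in X}\max_t\ell_t(x),\qquad \Gamma(P)=\Up(P)-\Lo(P).
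\]
By the minimax theorem there are probability vectors $\lambda,\mu$ with
\[
\max_y\sum_t\lambda_tq_t(y)=\Up(P),\qquad \min_x\sum_t\mu_t\ell_t(x)=\Lo(P).
\]
Finding them takes no oracle calls. For boxes $X,Y$ it amounts to two small linear programs. The \emph{recovered point} is
\begin{equation}\label{rec}
(\hat x,\hat u)=\sum_t\lambda_t(x_t,u_t),\qquad(\hat y,\hat v)=\sum_t\mu_t(y_t,v_t).
\end{equation}
This two-sided gap comes from the level method for saddle points \cite{LNN}. Recovery from such weights is familiar from Dantzig--Wolfe decomposition; see also \cite{FG}. Part (i) below only combines these ideas with (\ref{oracle}). Part (ii) shows that it cannot be improved.

\begin{proposition}\label{gap}
{\rm(i)} For every protocol $P$ and every certificate $\zeta$, the recovered point satisfies
\[
\esad(\hat x,\hat u;\hat y,\hat v)\le\Gamma(P)\le\ecert(\zeta|P).
\]
{\rm(ii)} Any data $P$ satisfying {\rm(\ref{cons})} are the protocol of a bi-affine master problem, with boxes $U,V$, in which every choice of probability vectors in {\rm(\ref{rec})} gives error at least $\Gamma(P)$. Any point not of the form {\rm(\ref{rec})} has arbitrarily large error in other master problems with the same domains, protocol and stored solutions.
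\end{proposition}

\pf (i) Convexity and (\ref{oracle}) give $\Psi(\hat x,\hat u;y,v)\le\sum_t\lambda_tq_t(y)\le\Up(P)$ for all $y,v$. Likewise $\Psi(x,u;\hat y,\hat v)\ge\Lo(P)$ for all $x,u$. The bracket in (\ref{res}) equals $q_t(y)-\ell_t(x)$, which gives the second inequality.

(ii) Let $U=V=[0,1]^\tau$, let $u_t=v_t=e_t$ be the unit vectors, and write $u^i,v^t$ for coordinates. Put
\[
\Psi(x,u;y,v)=\sum_iu^iq_i(y)+\sum_tv^t\ell_t(x)-\sum_{i,t}u^iv^t\ell_t(x_i).
\]
Then $\Psi(x_i,e_i;y,v)=q_i(y)$, and by (\ref{cons}),
\[
\Psi(x,u;y_t,e_t)=\ell_t(x)+\sum_iu^i\,[q_i(y_t)-\ell_t(x_i)]\ge\ell_t(x).
\]
So (\ref{oracle}) holds. Since $\ell_t(x_t)=q_t(y_t)$, it also shows that $(e_t,e_t)$ solves the subproblem with the reported value. For any weights in (\ref{rec}),
\[
\max_y\Psi(\hat x,\hat u;y,0)=\max_y\sum_t\lambda_tq_t(y)\ge\Up(P),
\]
and similarly $\min_x\Psi(x,0;\hat y,\hat v)\le\Lo(P)$. Thus the error is at least $\Gamma(P)$.

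Finally, suppose that $(\hat x,\hat u)$ lies outside $Q=\mathrm{conv}\{(x_t,u_t)\}$. Adding $M\,\mathrm{dist}((x,u),Q)$ to $\Psi$ preserves (\ref{oracle}). Comparing $(\hat x,\hat u)$ with $(x_1,u_1)$ shows that the error tends to infinity with $M$. The dual side is symmetric. \epf

\begin{remark}\rm
Part (i) implies the error bound of \cite[Theorem 1]{Cox}, and the gain can be decisive. Take $\Psi=xv$, $X=[-2,2]$, $V=[-1,1]$, and an oracle that chooses $v=1$ at $x=0$. The residual is $\sum_t\zeta_t|x_t|+2|\sum_t\zeta_tg_t|$, which is positive for \emph{every} protocol and certificate. After calls at $-1$ and $0$, all residuals are at least $1/2$, while $\Gamma=0$.
\end{remark}

\subsection{Recovering Approximate Solutions from an Arbitrary Method}
Fix $X,Y$, norms on $\R^n$ and $\R^m$, and constants $L_x,L_y$. An \emph{instance} is a convex-concave function $\varphi$ on $X\times Y$ together with a first order oracle. The oracle assigns to each point the value of $\varphi$, a subgradient $g$ in $x$ with $\|g\|_*\le L_x$, and a supergradient $h$ in $y$ with $\|h\|_*\le L_y$. Such an oracle exists exactly when $\varphi$ is $L_x$-Lipschitz in $x$ and $L_y$-Lipschitz in $y$. We write its answers as affine functions $\ell,q$, as above.

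A deterministic method is \emph{$\epsilon$-accurate} if on every instance it stops and outputs a number within $\epsilon$ of the saddle value $\Val(\varphi)$. Its number of calls may depend on the instance. A method that outputs a point with error at most $\epsilon$ becomes $\epsilon$-accurate after one call at that point, since the value there is within $\epsilon$ of $\Val(\varphi)$.

A randomized method is $\epsilon$-accurate if on every instance it stops almost surely and its output is within $\epsilon$ of $\Val(\varphi)$ with probability at least $2/3$. In this case methods and oracles are taken to be Borel. We may assume that every run makes at least one call.

The next lemma supplies a resisting oracle in the spirit of \cite{NY}.

\begin{lemma}\label{lower}
Let $\varphi$ be an instance, $x^\circ\in X$ and $r\in\R$. There is an instance $\varphi'$ with $\Val(\varphi')\le r$ whose oracle repeats every answer $(\ell,q)$ of $\varphi$ that satisfies $\ell(x^\circ)\le r$.
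\end{lemma}

\pf Put
\[
\varphi'(x,y)=\min_{a\in[0,1],\,x'\in X}\big\{a\varphi(x',y)+(1-a)r+L_x\|x-ax'-(1-a)x^\circ\|\big\}.
\]
As a function of $y$, this is a minimum of concave $L_y$-Lipschitz functions. For fixed $y$, it is the infimum of $\omega+L_x\|x-\xi\|$ over $(\xi,\omega)$ in the convex hull of $(x^\circ,r)$ and the epigraph of $\varphi(\cdot,y)$. So it is convex and $L_x$-Lipschitz in $x$. The choices $a=1$, $x'=x$ and $a=0$ give $\varphi'\le\varphi$ and $\varphi'(x^\circ,\cdot)\le r$. Hence $\Val(\varphi')\le r$.

Let $(\ell,q)$ be the answer of $\varphi$ at $(\bar x,\bar y)$, with $\ell(x^\circ)\le r$. For $y=\bar y$ and $\xi=ax'+(1-a)x^\circ$, the expression in braces is at least $\ell(\xi)+L_x\|x-\xi\|\ge\ell(x)$. Thus
\[
\varphi'(\cdot,\bar y)\ge\ell,\qquad \varphi'(\bar x,\cdot)\le\varphi(\bar x,\cdot)\le q.
\]
Since $\ell(\bar x)=q(\bar y)$, the answer is valid for $\varphi'$. At all other points use the admissible sub- and supergradients of least Euclidean norm. \epf

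\begin{theorem}\label{any}
Assume that the oracle {\rm(\ref{oracle})} is defined on $X\times Y$, with $\|g_t\|_*\le L_x$ and $\|h_t\|_*\le L_y$.
\begin{itemize}
\item[\rm(i)] Let $P$ be the protocol of any deterministic $\epsilon$-accurate method run on $\psi$. Then the recovered point satisfies
\[
\esad(\hat x,\hat u;\hat y,\hat v)\le\Gamma(P)\le2\epsilon.
\]
\item[\rm(ii)] Let $\delta\in(0,1)$, and let $P$ be the union of the protocols of
\[
N\ge10(\max\{n,m\}+1)+6\ln(2/\delta)
\]
independent runs of a randomized $\epsilon$-accurate method. Then $\esad\le\Gamma(P)\le4\epsilon$ with probability at least $1-\delta$.
\item[\rm(iii)] The factor $2$ in {\rm(i)} cannot be lowered by any choice of weights, even for bi-affine $\Psi$ and methods that output points of error at most $\epsilon$. In {\rm(ii)}, a number of runs linear in the dimension is necessary.
\end{itemize}
\end{theorem}

\pf (i) Let $x^\circ$ minimize $\max_t\ell_t$ over $X$, and apply Lemma \ref{lower} to $\psi$ with $r=\Lo(P)$. The method receives the same answers on the new instance, so it gives the same output $\omega$. Hence $\omega\le\Lo(P)+\epsilon$. Exchanging the two players gives $\omega\ge\Up(P)-\epsilon$. Now apply Proposition \ref{gap}(i).

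(ii) For run $i$, let $E_i$ be the set of $(r,x)\in\R\times X$ such that $\ell(x)\le r$ for every $\ell$ reported in that run. Fix $(r,x^\circ)$ with $r<\Val(\psi)-2\epsilon$. Run the method with the same random seed on $\psi$ and on the instance of Lemma \ref{lower}. If $(r,x^\circ)\in E_i$, the two runs coincide, and their common output is wrong for at least one instance. Therefore
\begin{equation}\label{miss}
\Pr\{(r,x^\circ)\in E_i\}\le2/3.
\end{equation}

For a nonempty set $I$ of runs, let $\xi_I$ be the lexicographically least point of $\bigcap_{i\in I}E_i$. Let $\xi$ be this point for all $N$ runs; its first coordinate is $\Lo(P)$. The points lexicographically below $\xi$ form a convex set. Helly's theorem in $\R^{n+1}$, applied to this set and the $E_i$, gives $\xi=\xi_I$ for some $I$ with $|I|=n+1$.

So if $\Lo(P)<\Val(\psi)-2\epsilon$, some such $\xi_I$ has first coordinate below $\Val(\psi)-2\epsilon$ and lies in every $E_i$ with $i\notin I$. Condition on the runs in $I$, use (\ref{miss}), and sum over $I$. The probability of this event is at most
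\[
\binom N{n+1}\Big(\frac23\Big)^{N-n-1}\le6^{n+1}\Big(\frac56\Big)^N\le\frac\delta2.
\]
Here we used $\binom Nj\le4^j(5/4)^N$, $(5/6)^{10}<1/6$ and $(5/6)^6<1/e$. The event $\Up(P)>\Val(\psi)+2\epsilon$ is bounded in the same way.

(iii) Let $M>1$ and $X=Y=[-M,1]$, and consider the data
\[
\begin{array}{c|cc}
(x_t,y_t)&\ell_t(x)&q_t(y)\\ \hline
(0,0)&-x&y\\
(-M,0)&-x&M-(M-1)y\\
(0,-M)&-M+(M-1)x&y
\end{array}
\]
They satisfy (\ref{cons}), with $\Up=1$ and $\Lo=-1$. By Proposition \ref{gap}(ii), they come from a bi-affine master problem in which all weights give error at least 2. Take $L_x,L_y$ large enough for this problem.

Let $\varphi$ be any instance giving these answers. Let $y$ maximize $\varphi(0,\cdot)$ and let $x$ minimize $\varphi(\cdot,0)$. Then $y\ge\varphi(0,y)\ge0\ge\varphi(x,0)\ge-x$, so $x,y\in[0,1]$. Convexity at the points $-M,0,x$ and concavity at the points $-M,0,y$ give
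\[
\Big(1+\frac xM\Big)\varphi(0,y)-x(1-y)-\frac{xy}M\ \le\ \varphi(x,y)\ \le\ \Big(1+\frac yM\Big)\varphi(x,0)+y(1-x)+\frac{xy}M.
\]
The error of $(0,0)$ for $\varphi$ is therefore
\[
\varphi(0,y)-\varphi(x,0)\le x(1-y)+y(1-x)+2/M\le1+2/M=:\epsilon.
\]
Consider the method that makes these three calls and outputs $(0,0)$ if it sees these answers. Otherwise it runs the subgradient method to accuracy $\epsilon$. It always outputs a point of error at most $\epsilon$. Letting $M\to\infty$ proves the first claim.

For the second claim, let $m=0$, let $X$ be the Euclidean unit ball, and let $L_x=1$. Consider a method that queries the origin and two independent uniform unit vectors $a,a'$. If the value at the origin is $0$ and the other two cuts are $a^Tx$ and $a'^Tx$, it outputs $0$. Otherwise it runs a deterministic $\epsilon$-accurate method. It can err only if $\min\varphi<0$ and a fixed minimizer has negative inner product with both $a$ and $a'$. This has probability at most $1/4$.

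Apply it to $\Psi=v^Tx$ with $V=X$, where the oracle chooses a fixed unit vector at the origin. If $2N+1\le n$, the distinct cuts of $N$ runs are almost surely linearly independent linear forms. Then $\Lo(P)<0=\Up(P)$, and the law of $\Gamma(P)$ does not depend on $\epsilon$. So $\Pr\{\Gamma(P)\le4\epsilon\}\to0$ as $\epsilon\to0$. \epf

The runs in (ii) can be made in parallel, and their failure is detected by computing $\Gamma(P)$. Part (i) also has a converse: the midpoint of $[\Lo(P),\Up(P)]$ is always within $\Gamma(P)/2$ of the saddle value. For deterministic methods, estimating the induced value within $\epsilon$ and reaching $\Gamma\le2\epsilon$ are thus the same task.

\subsection{Recovering Exact Solutions: Construction and Result}\label{secexact}
We return to (\ref{Lag}). Let $\theta^*\in\R^p$ list the entries of $c_0,c,b_0,b,B,C,D$ and of the diagonal blocks of $A$. Then $p=O(Ks(s+d)+d^2)$. Put
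\[
\kappa=d\,(s+\ln(Kd)),\qquad \bar\psi(x)=\max_{y\in Y}\psi(x,y).
\]
We need two more standard facts.
\begin{itemize}
\item \emph{Warren's bound}, in the form of \cite{GJ}, implies that $N$ real polynomials of degree at most $\nu\ge1$ in $k$ variables take at most $(8e\nu N)^k$ sign vectors in $\{-,0,+\}^N$.
\item The signs of the minors of a real matrix determine the set of sign vectors of its column space. This is the correspondence between chirotopes and covectors \cite[Chapter 3]{OM}.
\end{itemize}

\begin{lemma}\label{descr}
The function $\bar\psi$ on $X$ and all the functions $-\psi(x,\cdot)$ on $Y$, for $x\in X$, have descriptions with common $G,\Sigma,\sigma^*,\theta^*$ and with $\ln G=O(\kappa)$. The descriptions depend only on the dimensions, the boxes and, for $-\psi(x,\cdot)$, the point $x$.
\end{lemma}

\pf Maximizing over $v$ block by block gives
\begin{align*}
\psi(x,y)={}&c_0^Tx+y^T(Dx-b_0)\\
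&+\sum_{i=1}^K\min_{u_i\in U_i,\ \xi_i\ge0}\big\{(c_i+C_i^Ty)^Tu_i+\rho_i^T\xi_i:\ \xi_i\ge A_iu_i+B_ix-b_i\big\},
\end{align*}
where the index $i$ now marks the parts belonging to block $i$. The $i$-th program has $s_i\le s$ variables and $2s_i$ inequalities. For all data $\theta$ and all $(x,y)\in\R^d$, it is solvable and its feasible set has a vertex. It therefore has an optimal basis: $s_i$ inequalities with determinant $\Delta(\theta)\ne0$, whose basic solution has nonnegative slacks and nonnegative multipliers.

By Cramer's rule, $\Delta^2$ times a slack is affine in $x$, and $\Delta^2$ times a multiplier is affine in $y$. Their coefficients are polynomials of degree $O(s)$ in $\theta$. Let $\cH$ be the indexed family of these affine functions, over all blocks and all sets of $s_i$ inequalities. Add to $\cH$ the determinants $\Delta$, the constant $1$, and the $2m$ affine functions defining $Y$. Then
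\[
H:=|\cH|\le K4^s(2s+1)+2m+1.
\]

Let $\sigma(\theta)$ be the set of sign vectors taken by $\cH$ as $(x,y)$ ranges over $\R^d$. Put $\Sigma=\{\sigma(\theta):\theta\in\R^p\}$ and $\sigma^*=\sigma(\theta^*)$. Warren's bound gives $|\sigma(\theta)|\le(8eH)^d=e^{O(\kappa)}$.

Consider the $H\times(d+1)$ coefficient matrix of $\cH$. The set $\sigma(\theta)$ consists of those sign vectors of its column space that have $+$ in the position of the constant $1$. So it is determined by the signs of the minors. There are at most $(H+d+1)^{d+1}$ minors, each of degree $O(sd)$ in $\theta$. A second use of Warren's bound gives $|\Sigma|\le e^{O(p\kappa)}$.

A sign vector $\pi\in\sigma\in\Sigma$ tells which bases are optimal. Choose the first optimal basis of each block and substitute the basic solutions into the formula for $\psi$. This gives an expression $\phi_\pi(\theta;x,y)$ that is affine in each of $x$ and $y$. Its denominator is the product of the $K$ determinants, and both numerator and denominator have degree $O(Ks)$ in $\theta$. If $\pi$ is the sign vector at $(x,y)$ for the data $\theta^*$, then this denominator is nonzero and $\psi(x,y)=\phi_\pi(\theta^*;x,y)$. Hence the expressions $-\phi_\pi(\theta;x,\cdot)$, $\pi\in\sigma$, describe $-\psi(x,\cdot)$.

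For fixed $x$, the function $\psi(x,\cdot)$ is continuous. It is affine on every cell of the arrangement defined by the members of $\cH$ that depend on $y$, and $Y$ is a union of such cells. So its maximum on $Y$ is attained at a vertex of the arrangement. Such a vertex is the unique common zero $y_I(\theta^*)$ of a set $I$ of $m$ of these members. There are at most $H^m$ sets $I$, and Cramer's rule expresses $y_I$ with numerators and a common denominator of degree $O(sd)$. Hence the expressions $\phi_\pi(\theta;x,y_I(\theta))$, over $\pi\in\sigma$ and all $I$ whose determinant is not identically zero, describe $\bar\psi$.

For each $\sigma$, the number and the degrees of all these expressions are $e^{O(\kappa)}$. A suitable $G=e^{O(\kappa)}$ therefore bounds them and satisfies $|\Sigma|\le G^p$. \epf

\begin{theorem}\label{exact}
{\rm(i)} There is a deterministic black-box method which, for arbitrary real data in {\rm(\ref{Lag})} and arbitrary choices of subproblem solutions by the oracle, produces a protocol with $\Gamma(P)=0$ in
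\[
O\big(p\,(n+1)^2(m+1)^2\kappa^2\big)
\]
calls. The recovered point {\rm(\ref{rec})} is an exact saddle point of the master problem. The bound is polynomial in the dimensions of {\rm(\ref{LP})}, and it is $O(K\log^2K)$ for fixed $d$ and $s$.

{\rm(ii)} Already for $n=1$, $m=0$ and $s=3$, every deterministic black-box method needs at least $K-1$ calls in the worst case to find an optimal $x$.
\end{theorem}

\pf (i) Run two copies of the procedure of Proposition \ref{close}, each with its own hypotheses, using the descriptions of Lemma \ref{descr}. The outer copy closes $\bar\psi$. Whenever it requests a cut at a point $x$, the inner copy closes $-\psi(x,\cdot)$, by calling the oracle at points $(x,y_t)$ and using the cuts $-q_t$. If $T(x)$ is the set of these calls, then
\begin{equation}\label{inner}
\max_{y\in Y}\min_{t\in T(x)}q_t(y)=\max_{t\in T(x)}\psi_t=\bar\psi(x).
\end{equation}
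Take $t\in T(x)$ with $\psi_t=\bar\psi(x)$. Then $\ell_t\le\psi(\cdot,y_t)\le\bar\psi$ and $\ell_t(x)=\bar\psi(x)$, so $\ell_t$ is a valid answer to the outer copy.

Let $x^1,\dots,x^J$ be the outer requests, and let $P$ consist of all oracle calls. Since $\bar\psi$ has been closed, (\ref{inner}) gives
\[
\Lo(P)\ge\min_j\bar\psi(x^j)\ge\Up(P).
\]
By Proposition \ref{gap}(i), $0\le\esad\le\Gamma(P)\le0$. Proposition \ref{close} gives $J=O(p(n+1)^2\kappa)$ for the outer copy and $O((J+p)(m+1)^2\kappa)$ oracle calls for the inner one.

(ii) Let $X=[-1,1]$, and suppose that a method always stops within $K-2$ calls. Start with two fictitious answers: the cut $-x$ at $-1$ and the cut $x$ at $1$. We answer so that all slopes are nonzero and $\ell_i(x_t)<\psi_t$ whenever $x_i\ne x_t$. A repeated query receives its old answer.

A new query $x$ lies between two consecutive old points. Let $\chi$ be the affine function that interpolates the values at these two points. Every old cut is strictly below $\chi$ at $x$. Also $\chi(x_t)\le\psi_t$ at every old point, by convexity of $\max_t\ell_t$. Lowering $\chi$ slightly, and tilting it still more slightly if its slope is zero, gives a cut that preserves our conditions.

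Treat the method's output as one more query, and let $f=\max_t\ell_t$. Near each queried point, $f$ coincides with the cut given there. So no queried point is a breakpoint or a minimizer of $f$ on $X$. There are at most $K+1$ cuts, hence
\[
f(x)=-x+\sum_{i=1}^Kw_i\max\{0,x-a_i\},\qquad 0\le w_i\le2,\quad |a_i|<1.
\]
This is the induced function of the program
\[
\min\Big\{-x+\sum_iu_i:\ w_i(x-a_i)\le u_i,\ \ 0\le u_i,\quad i=1,\dots,K\Big\},
\]
with $U=[-5,5]^K$ and $V=[0,2]^{2K}$. Away from the breakpoints, the oracle of this program reports the value and slope of $f$. It therefore gives exactly our answers, and the method's output is not optimal. \epf

\begin{thebibliography}{99}\small
\bibitem{OM} A. Bj\"orner, M. Las Vergnas, B. Sturmfels, N. White, G. Ziegler, \emph{Oriented Matroids}, 2nd ed., Cambridge University Press, 1999.
\bibitem{CF} H. Chase, J. Freitag, Model theory and machine learning, \emph{Bull. Symb. Logic} 25 (2019).
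\bibitem{Cox} B. A. Cox, Decomposition of large scale linear programming problems containing both linking variables and constraints via accuracy certificates, arXiv:2003.01562.
\bibitem{CJN} B. Cox, A. Juditsky, A. Nemirovski, Decomposition techniques for bilinear saddle point problems and variational inequalities with affine monotone operators on domains given by linear minimization oracles, arXiv:1506.02444.
\bibitem{CEHRW} J. Cslovjecsek, F. Eisenbrand, C. Hunkenschr\"oder, L. Rohwedder, R. Weismantel, Block-structured integer and linear programming in strongly polynomial and near linear time, arXiv:2002.07745.
\bibitem{DVZ} D. Dadush, L. A. V\'egh, G. Zambelli, On finding exact solutions of linear programs in the oracle model, arXiv:2606.11820.
\bibitem{FG} I. Fomin, A. V. Gasnikov, Saddle-point problems with a low-dimensional block do not need accurate inner solves, arXiv:2609.32441.
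\bibitem{GGD} E. Gladin, A. Gasnikov, P. Dvurechensky, Accuracy certificates for convex minimization with inexact oracle, arXiv:2310.00523.
\bibitem{GJ} P. Goldberg, M. Jerrum, Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers, \emph{Machine Learning} 18 (1995).
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.
\bibitem{Heintz} J. Heintz, Definability and fast quantifier elimination in algebraically closed fields, \emph{Theoret. Comput. Sci.} 24 (1983).
\bibitem{Jiang} H. Jiang, Minimizing convex functions with rational minimizers, \emph{J. ACM} 70(1).
\bibitem{LNN} C. Lemar\'echal, A. Nemirovskii, Yu. Nesterov, New variants of bundle methods, \emph{Math. Program.} 69 (1995).
\bibitem{Lit} N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, \emph{Machine Learning} 2 (1988).
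\bibitem{MT} W. Maass, G. Tur\'an, Algorithms and lower bounds for on-line learning of geometrical concepts, \emph{Machine Learning} 14 (1994).
\bibitem{Mat} J. Matou\v sek, \emph{Lectures on Discrete Geometry}, Springer, 2002.
\bibitem{NOR} A. Nemirovski, S. Onn, U. Rothblum, Accuracy certificates for computational problems with convex structure, \emph{Math. Oper. Res.} 35 (2010).
\bibitem{NY} A. Nemirovski, D. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{SP} \emph{Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations}, preprint, arXiv:2612.15390.
\bibitem{VR} T. J. Van Roy, Cross decomposition for mixed integer programming, \emph{Math. Program.} 25 (1983).
\end{thebibliography}
\end{document}
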